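# A short correctness proof for special constant-preserving anti-unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguetoum, Bannour, Le Gall and Mahe gave three inference rules for computing least general generalizations that preserve designated constants. They proved the rules terminating, sound and complete for ground input terms, in the absence of equations. We prove the same theorems from three short lemmas. We use Huet's recursion on pairs of terms, but take its variable names from the final store of the derivation. One identity, applied twice, then shows that the output is an instance of every generalization. The proof needs no positions, no renamings, and no prior existence or uniqueness theorem. Separately, we reprove their theorem on composing interactions over disjoint lifelines, after adding two equations on the empty interaction which we show to be necessary.

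## 1 Introduction

*Context.* Anti-unification, due to Plotkin [9] and Reynolds [10], looks for the most specific term of which two given terms are instances; see [4] for a survey. Nguetoum et al. [7] use it to assemble a model of a distributed system from two partial views. The points where the views communicate are marked by *special constants*, which may not be abstracted into variables. Their central result [7, Thms. 1–3] is that three rules, Decompose, Solve and Recover, form a terminating, sound and complete procedure for this problem on ground terms without equations.

*Method.* The delicate point is that the output $g$ is *least* general. Given any naming of the pairs of terms with different heads, one can superpose two terms $s,t$ into a term $s\sqcap t$: copy the symbols they share, and write the name of the pair wherever they disagree. Whatever the naming, every generalization $r$ of $s$ and $t$ satisfies $s\sqcap t=r\rho$ for an explicit substitution $\rho$.

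We choose the naming after the derivation has ended, by reading it off the store. For $r=g$, the substitution $\rho$ is then the identity, so $s\sqcap t=g$. For any other $r$, the same equation now reads $g=r\rho$.

For completeness it remains to see that the rules cannot get stuck on a problem that has a solution. This follows by inspecting the root of that solution.

*Related work.* The proof in [7] relates derivations to conflict positions and characterizes solvability by induction on terms. It also maintains equalities between several sets of variables, analyses the ways in which a substitution can fail to be a renaming, and invokes the classical uniqueness of least general generalizations.

Without special constants, the rules are the standard ones, as in Alpuente et al. [1]. Ayala-Rincón et al. verified termination and soundness of such rules in PVS [2], and later completeness [3]. They observe in [3] that the completeness proof of [1] relies on uniqueness. Their own constructive proof carries an arbitrary generalizer through each step, using invariants that record the history of the computation.

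The operation $\sqcap$, with a fixed bijective naming, is Huet's algorithm [5], presented also in [6]; another recursive treatment is [8]. Our Lemma 1 is the usual argument for Huet's algorithm and is not new. The invariant of Lemma 3 is also standard (see [7, Lem. 6] and [3, Lem. 7]), and a sum of sizes serves as termination measure in [2].

What we add is the choice of the naming from the store, together with the second use of Lemma 1 that this choice permits. A proof through Huet's original function must show that this function returns a generalization, and that each derivation computes it up to renaming. Both steps disappear here, and no competing generalization is ever followed along a derivation.

*Contributions and paper organization.* Sec. 2 fixes notation. Sec. 3 proves two lemmas on terms. Sec. 4 recalls the rules and proves termination, soundness and completeness for ground inputs without equations. No external result is used. Sec. 5, which is independent of these proofs, treats the composition theorem [7, Thm. 4]. That statement fails for the equations listed in [7], and we prove it for the least extension of them that makes it true.

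## 2 Preliminaries

*Terms.* Terms are built from function symbols of fixed arities and a countably infinite set $\mathcal V$ of variables. Constants are symbols of arity $0$, so the notation $f(\bar t)=f(t_1,\dots,t_n)$ includes them. We write $\mathsf{head}(t)$ for the root symbol of $t$, $\mathsf{size}(t)$ for its number of symbol occurrences, and $\mathsf{Var}(t)$ for its set of variables. A term without variables is *ground*. A *clash* is a pair of ground terms with different heads.

*Substitutions.* A substitution $\sigma$ sends variables to terms and moves only finitely many of them. These form $\mathsf{Dom}(\sigma)$, and their images form $\mathsf{Ran}(\sigma)$. Application is postfix, and $t(\sigma\tau)=(t\sigma)\tau$.

*Generalization.* We write $r\preceq t$ if $r\sigma=t$ for some $\sigma$. We write $r\simeq t$ if $r\preceq t$ and $t\preceq r$, and $r\prec t$ if only the first holds. A term $r$ is a *generalization* of $s$ and $t$, with *witnesses* $\sigma,\tau$, if $r\sigma=s$ and $r\tau=t$.

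## 3 Constant-preserving generalization

Fix a set of constants, called *special*. Let $SC(t)$ be the set of those occurring in $t$, and call $t$ *sc-free* if $SC(t)=\emptyset$.

**Definition 1 ([7]).** $CPG(s,t)$ is the set of generalizations of $s$ and $t$ that have witnesses whose ranges contain only sc-free terms. A term $r\in CPG(s,t)$ is an *sc-preserving least general generalization* (*sc-lgg*) if no $r'\in CPG(s,t)$ satisfies $r\prec r'$.

Let $\nu$ be any map from clashes to variables; it need not be injective. For ground terms $s,t$, define recursively

$$
s\sqcap t=\begin{cases}
f(s_1\sqcap t_1,\dots,s_n\sqcap t_n)&\text{if } s=f(\bar s)\text{ and }t=f(\bar t),\\
\nu(s,t)&\text{if }(s,t)\text{ is a clash.}
\end{cases}
$$

**Lemma 1.** *Let $r$ generalize the ground terms $s,t$ with witnesses $\sigma,\tau$. Then*

$$s\sqcap t=r\rho,\qquad\text{where }\rho=\{x\mapsto x\sigma\sqcap x\tau\mid x\in\mathsf{Var}(r)\}.$$

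*Proof.* We show $w\sigma\sqcap w\tau=w\rho$ by induction on the subterms $w$ of $r$. For a variable, this is the definition of $\rho$. For $w=f(\bar w)$, both $w\sigma$ and $w\tau$ have head $f$, so

$$w\sigma\sqcap w\tau=f(w_1\sigma\sqcap w_1\tau,\dots,w_n\sigma\sqcap w_n\tau)=f(w_1\rho,\dots,w_n\rho)=w\rho.\qquad\square$$

Call a pair $(s,t)$ of ground terms *feasible* if $CPG(s,t)\neq\emptyset$. A pair of sc-free ground terms is feasible, since a single variable generalizes it.

**Lemma 2.** *Let $(s,t)$ be feasible.*

1. *If $(s,t)$ is a clash, then $s$ and $t$ are sc-free.*
2. *If $s=f(\bar s)$ and $t=f(\bar t)$, then every $(s_i,t_i)$ is feasible.*

*Proof.* Take $r\in CPG(s,t)$. If $r$ is a variable, then $s$ and $t$ lie in the ranges of the witnesses. So they and their subterms are sc-free, which gives both claims. Otherwise $r=f(\bar r)$. Then $s$ and $t$ both have head $f$, and $r_i\in CPG(s_i,t_i)$ with the same witnesses. $\square$

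## 4 Algorithm for sc-preserving generalizations

### 4.1 Rules and an example

A *triple* $x:s\triangleq t$ consists of a variable $x$, its *index*, and two ground terms. A *configuration* $\langle A\mid S\mid\theta\mid x_0\rangle$ consists of a set $A$ of *active* triples, a set $S$ of triples called the *store*, a substitution $\theta$ and a root variable $x_0$.

Fix ground terms $s_0,t_0$. All derivations start from

$$c_0=\langle\{x_0:s_0\triangleq t_0\}\mid\emptyset\mid Id\mid x_0\rangle.$$

Each rule of [7] removes one triple $x:s\triangleq t$ from $A$ and acts as follows.

| Rule | Condition | Effect |
|---|---|---|
| Decompose | $s=f(\bar s)$ and $t=f(\bar t)$ | add all $x_i:s_i\triangleq t_i$ to $A$; replace $\theta$ by $\theta\{x\mapsto f(\bar x)\}$ |
| Solve | $(s,t)$ is a clash, $s$ and $t$ are sc-free, and $S$ contains no $y:s\triangleq t$ | add $x:s\triangleq t$ to $S$ |
| Recover | $S$ contains some $y:s\triangleq t$ | replace $\theta$ by $\theta\{x\mapsto y\}$ |

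In Decompose, the $x_i$ are *fresh*: they are pairwise distinct, differ from all indices of the current configuration, and lie outside $\mathsf{Dom}(\theta)$. A configuration is *solved* if $A=\emptyset$, and its *output* is then $x_0\theta$. A derivation is *maximal* if it cannot be extended.

*Example.* Let $s_0=f(\mathfrak a,h(u),h(u))$ and $t_0=f(\mathfrak a,v,v)$, where only $\mathfrak a$ is special. Two Decompose steps leave the triples $x_2:h(u)\triangleq v$ and $x_3:h(u)\triangleq v$. Solve stores the first and Recover removes the second, with output $f(\mathfrak a,x_2,x_2)$. This term is also $s_0\sqcap t_0$ for any naming with $\nu(h(u),v)=x_2$, the name found in the store.

### 4.2 Properties

**Theorem 1 (Termination).** *Every derivation from $c_0$ has at most $\mathsf{size}(s_0)$ steps.*

*Proof.* Each rule decreases the sum of $\mathsf{size}(s)$ over the active triples $x:s\triangleq t$. $\square$

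By freshness, distinct triples of a reachable configuration $c$ have distinct indices. So $c$ determines two substitutions

$$\sigma_c=\{x\mapsto s\mid (x:s\triangleq t)\in A\cup S\},\qquad \tau_c=\{x\mapsto t\mid (x:s\triangleq t)\in A\cup S\}.$$

Only Solve changes the store. By its condition, **the stored pairs are pairwise distinct clashes of sc-free terms.**

**Lemma 3.** *In every configuration $c$ reachable from $c_0$, we have $x_0\theta\sigma_c=s_0$ and $x_0\theta\tau_c=t_0$. In particular, every variable of $x_0\theta$ is an index of $c$.*

*Proof.* The last claim follows from the first because $s_0$ is ground. The equalities hold in $c_0$. Consider a step from $c$ to $c'$ acting on $x:s\triangleq t$.

Solve changes neither $\theta$ nor $A\cup S$. The other two rules replace $\theta$ by $\theta\delta$, where $\delta$ is $\{x\mapsto f(\bar x)\}$ or $\{x\mapsto y\}$. In both cases $x\delta\sigma_{c'}=s=x\sigma_c$. Every other index $z$ of $c$ keeps its triple, so $z\delta\sigma_{c'}=z\sigma_c$. Thus $\delta\sigma_{c'}$ and $\sigma_c$ agree on the variables of $x_0\theta$, and $x_0\theta\delta\sigma_{c'}=s_0$. The same argument applies to $\tau$. $\square$

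**Theorem 2 (Soundness).** *The output $g$ of a solved configuration reachable from $c_0$ belongs to $CPG(s_0,t_0)$, and every generalization $r$ of $s_0$ and $t_0$ satisfies $r\preceq g$. In particular, $g$ is an sc-lgg of $s_0$ and $t_0$.*

*Proof.* Let $c$ be this configuration. By Lemma 3, $g$ is a generalization with witnesses $\sigma_c,\tau_c$. Since $A=\emptyset$, their ranges consist of stored terms, which are sc-free. Hence $g\in CPG(s_0,t_0)$.

Put $\nu(s,t)=y$ for each stored triple $y:s\triangleq t$. This is unambiguous because the stored pairs are distinct. On all other clashes, define $\nu$ arbitrarily. Each variable $y$ of $g$ indexes a stored clash, so $y\sigma_c\sqcap y\tau_c=y$. Applying Lemma 1 first to $g$, and then to any generalization $r$, gives

$$g=s_0\sqcap t_0=r\rho$$

for some substitution $\rho$. $\square$

**Theorem 3 (Completeness).** *If $CPG(s_0,t_0)\neq\emptyset$, then every maximal derivation from $c_0$ ends in a solved configuration. If $r$ is an sc-lgg of $s_0$ and $t_0$, then such a derivation exists, and the output $g$ of each one satisfies $r\simeq g$.*

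*Proof.* The initial pair is feasible. By Lemma 2(2), all active pairs therefore remain feasible. Some rule applies to any feasible active pair: Decompose if the heads agree, and otherwise Solve or Recover, by Lemma 2(1). Maximal derivations exist and are finite by Theorem 1, and so they end with $A=\emptyset$.

If $r$ is an sc-lgg, Theorem 2 gives $r\preceq g$ and $g\in CPG(s_0,t_0)$. The maximality of $r$ then gives $g\preceq r$. $\square$

These three theorems contain Theorems 1–3 of [7]. They also show that a single maximal derivation, with arbitrary choices, decides whether a pair of ground terms is feasible. If it is, an sc-lgg exists, is unique up to $\simeq$, and is least general among all generalizations.

*Remark.* In [7], an optional rule Fail aborts the derivation when an active triple has $SC(s)\neq SC(t)$. The theorems survive its addition. Indeed, $r\in CPG(s,t)$ implies $SC(s)=SC(r)=SC(t)$. Since active pairs remain feasible, Fail never applies on a feasible input.

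## 5 Application to the composition of interactions

*Interactions.* We recall the setting of [7]. Interactions are ground terms over the unary operator $\mathsf{loop}$ and the binary operators $\mathsf{seq},\mathsf{alt},\mathsf{par}$. The constants are the empty interaction $\varnothing$, the actions $l!m$ and $l?m$, and the value passings $\mathsf{vp}(l_1,m,l_2)$ with $l_1\neq l_2$. Here $m$ is a message and $l,l_1,l_2$ are *lifelines*. Let $\mathsf{lf}(i)$ be the set of lifelines occurring in $i$.

The equations $E$ make the three binary operators associative, make $\mathsf{alt}$ and $\mathsf{par}$ commutative, and make $\varnothing$ a unit for $\mathsf{seq}$ and $\mathsf{par}$. We write $=_E$ for the congruence generated by their instances.

The projection $\pi_L$ onto a set $L$ of lifelines commutes with the four operators and fixes $\varnothing$. It fixes the constants whose lifelines all lie in $L$, and sends those with no lifeline in $L$ to $\varnothing$. It sends $\mathsf{vp}(l_1,m,l_2)$ to $l_1!m$ if only $l_1\in L$, and to $l_2?m$ if only $l_2\in L$.

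*Composition.* Let $\mathsf{lf}(i)\cap\mathsf{lf}(j)=\emptyset$. The special constants are now additional symbols called *gates*. A *tagging* assigns to some gates $\mathfrak a$ an action $\mathfrak a\lambda_i$ of $i$ and an action $\mathfrak a\lambda_j$ of $j$, one emitting and the other receiving the same message. Let $\mathfrak a\lambda_k$ be the value passing they form. The maps $\lambda_i,\lambda_j,\lambda_k$ act on terms by replacing these gates.

Take ground terms $s,t$, a term $r$, and substitutions $\sigma_s,\sigma_t$ with gate-free ranges, such that

$$s\lambda_i=i,\qquad t\lambda_j=j,\qquad r\sigma_s=_E s,\qquad r\sigma_t=_E t.$$

The resulting *composition* is $k=r\sigma_r\lambda_k$, where $x\sigma_r=\mathsf{seq}(x\sigma_s,x\sigma_t)$ for $x\in\mathsf{Var}(r)$.

*Two missing equations.* Theorem 4 of [7] asserts that $\pi_{\mathsf{lf}(i)}(k)=_E i$, and likewise for $j$. With $E$ as listed, this can fail. Take $i=l_1!m$ and $j=\mathsf{loop}(l_2!m)$, with no gates and with $r$ a variable. Then $k=\mathsf{seq}(i,j)$ projects to $\mathsf{seq}(i,\mathsf{loop}(\varnothing))$. This is not $E$-equal to $i$, because $E$ preserves the number of occurrences of $\mathsf{loop}$. We therefore set

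$$E^+=E\cup\{\mathsf{loop}(\varnothing)\approx\varnothing,\ \ \mathsf{alt}(\varnothing,\varnothing)\approx\varnothing\}.$$

Any extension of $E$ in which the two projection equalities always hold must entail both new equations. To see this, compose $i=\varnothing$ in the same way with $j=\mathsf{loop}(l!m)$ and with $j=\mathsf{alt}(l!m,l!m)$.

**Theorem 4.** *If $i$ and $j$ have disjoint lifelines and $k$ is a composition of them, then $\pi_{\mathsf{lf}(i)}(k)=_{E^+}i$ and $\pi_{\mathsf{lf}(j)}(k)=_{E^+}j$.*

*Proof.* The equations preserve the set of leaves other than $\varnothing$. So, apart from $\varnothing$, every leaf of $r\sigma_s$ is a tagged gate or a constant of $i$, and every leaf of $r\sigma_t$ is a tagged gate or a constant of $j$. As $i$ and $j$ share no constant except possibly $\varnothing$, each leaf of $r$ is $\varnothing$, a tagged gate or a variable.

Let $L=\mathsf{lf}(i)$. We claim that $\pi_L(w\sigma_r\lambda_k)=_{E^+}w\sigma_s\lambda_i$ for every subterm $w$ of $r$. Both sides commute with the operators, so it suffices to check the leaves.

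- For $\varnothing$, both sides are $\varnothing$.
- For a gate $\mathfrak a$, both sides are $\mathfrak a\lambda_i$.
- For a variable $x$, the terms $x\sigma_s$ and $x\sigma_t$ are gate-free, so their lifelines lie inside and outside $L$ respectively. The left side is thus $\mathsf{seq}(x\sigma_s,e)$, where all leaves of $e=\pi_L(x\sigma_t)$ are $\varnothing$. The unit laws and the two new equations reduce $e$ to $\varnothing$. This leaves $x\sigma_s$, which is the right side.

No equation mentions a gate, so $\lambda_i$ preserves $=_E$. Taking $w=r$ gives $\pi_L(k)=_{E^+}r\sigma_s\lambda_i=_E s\lambda_i=i$. The case of $j$ is symmetric. $\square$

## 6 Conclusion

For ground terms without equations, the correctness of the sc-preserving rules comes down to three facts. The rules maintain witnesses. The final store names the clashes so that Huet's recursion returns the output itself. Feasibility passes from a pair to its arguments. The argument uses unique decomposition of terms, which fails modulo associativity or commutativity, and we make no claim about the equational rules outlined in [7, Sec. 5].
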